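# Good Normalized Cut Clusterings Share a Computable Core

Claude

*Autonomous unpublished manuscript*

**Abstract**

The stability theorem of Meilă and Shortreed bounds the distance between two clusterings whose integrality *gaps* are small relative to the *eigengap*. Like its later refinements, it does not say on which points the clusterings disagree. We prove a simultaneous, pointwise version. From one sufficiently good clustering we compute, in polynomial time, a small set outside which all optimal clusterings coincide. Outside this set, the error of every good clustering is bounded by its true suboptimality in place of its gap. For two clusters, or any number of well separated clusters, the set has volume $O(\text{gap}/\text{eigengap})$, with no condition on the cluster sizes. In general its volume is $O(\text{gap}/\text{eigengap}^2)$, and we show that the square is necessary already for three clusters.

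**Keywords:** Spectral Clustering, Normalized Cut, Eigengap, Cluster Stability, Persistency

## 1. Introduction

Minimizing the normalized cut is hard, but a proposed solution can sometimes be validated. Meilă and Shortreed (2006) showed that a clustering whose cost is near the spectral lower bound, on the scale of the eigengap, is close to every other such clustering. In particular it is close to the optimum.

A guarantee of this kind describes a ball in the space of clusterings. Once the radius exceeds the volume of a point, the guarantee no longer certifies that point's label. The radius is also governed by the integrality gap, which is usually positive even at the optimum. It therefore does not shrink to zero as the clustering improves.

In this paper the ball is replaced by an explicit set of points. We show that the optimal clusterings can disagree only on a small set $T$, which can be computed. On the remaining points, which form the *core*, every departure from the common labeling raises the cost in proportion to its volume.

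Section 2 fixes notation, and section 3 states the problem and reviews earlier work. The results are in section 4, the algorithm is in section 5, and section 6 discusses what remains open. The longer proofs follow the discussion.

## 2. Normalized Cuts – Notation and Background

The data are similarities $S_{ij}=S_{ji}\ge0$ on a set $V$ of $n$ points. Point $i$ has volume $\pi_i=\sum_jS_{ij}>0$, and $S$ is scaled so that $\mathit{Vol}\,V=\sum_i\pi_i=1$. We write $\mathit{Cut}(A,B)=\sum_{i\in A,j\in B}S_{ij}$ and $\partial A=\mathit{Cut}(A,V\setminus A)$.

### 2.1 The Random Walk

Let $P_{ij}=S_{ij}/\pi_i$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, and let $P_{AB}=\mathit{Cut}(A,B)/\mathit{Vol}\,A$. Functions on $V$ carry the inner product $\langle f,g\rangle=\sum_i\pi_if_ig_i$, its norm $\|f\|$, and the norm $\|f\|_1=\langle|f|,1\rangle$. The operator $L=I-P$ is self-adjoint, with eigenvalues $\mu_j=1-\lambda_j\in[0,2]$ and quadratic form

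$$E(f)=\langle f,Lf\rangle=\sum_{i<j}S_{ij}(f_i-f_j)^2 .$$

We fix $2\le K<n$ and put

$$\Delta=\lambda_K-\lambda_{K+1},\qquad \mu=\mu_{K+1}.$$

The eigengap $\Delta$ is assumed positive, so $0<\Delta\le\mu\le2$.

### 2.2 The Cost and its Gap

A clustering $\mathcal C=\{C_1,\dots,C_K\}$ is a partition of $V$ into $K$ nonempty sets. Let $p_k=\mathit{Vol}\,C_k$, with extremes $p_{min}$ and $p_{max}$, and let $\phi_k=\partial C_k/p_k$. Primes denote the same quantities for other clusterings. Define

$$\mathit{MNCut}(\mathcal C)=\sum_k\phi_k,\qquad gap(\mathcal C)=\mathit{MNCut}(\mathcal C)-\sum_{j\le K}\mu_j .$$

By Ky Fan's inequality, the Rayleigh quotients of $K$ orthogonal functions sum to at least $\sum_{j\le K}\mu_j$. Hence the *excess* $exc(\mathcal C)=\mathit{MNCut}(\mathcal C)-\min\mathit{MNCut}$ lies between $0$ and $gap(\mathcal C)$. The distance $d(\mathcal C,\mathcal C')$ is the volume on which two clusterings disagree under the best matching of labels.

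## 3. The Stability Problem

### 3.1 Problem Set-Up

Theorem 1 of Meilă and Shortreed (2006) concerns two clusterings with gaps at most $\varepsilon$. It states that

$$d(\mathcal C,\mathcal C')\le(\sqrt K+1)^2\frac{\varepsilon}{\Delta}\,p_{max}\quad\text{whenever}\quad(\sqrt K+1)^2\frac\varepsilon\Delta\le p_{min}.\tag{1}$$

To speak of the label of a single point we need a fixed matching of clusters. The following statement provides one, and it implies (1). Throughout, $Z_k$ is the symmetric difference of $C_k$ and $C'_k$.

**Proposition 1** *Let $gap(\mathcal C),gap(\mathcal C')\le\varepsilon<\Delta/8$. The clusters of $\mathcal C'$ can be numbered so that more than half of the volume of each $C'_k$ lies in $C_k$. With this numbering, $\sum_k\mathit{Vol}\,Z_k/p_k\le8\varepsilon/\Delta$. In particular, $d(\mathcal C,\mathcal C')\le4\varepsilon p_{max}/\Delta$.*

We always use this numbering. A point is *disputed* if two optimal clusterings give it different labels. Our problem is to bound the volume of all disputed points together, and to locate them. Proposition 1 does neither, since there can be exponentially many optimal clusterings.

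### 3.2 Previous Work

Bounds of type (1) were developed further by Meilă (2012, 2019) and Wan and Meilă (2016). Constants independent of $K$ are known, and we do not claim the order of Proposition 1 as new. Meilă and Zhang (2021) obtain the radius from a semidefinite program. Peng et al. (2017) and Macgregor and Sun (2022) bound the volume misclassified by spectral clustering. All of these results bound a distance between two clusterings. Ling and Strohmer (2018) and Boedihardjo et al. (2020) certify that an entire partition is optimal, under conditions that every point must satisfy.

Certifying part of an optimal solution is known as *persistency* (Hammer et al., 1984). Criteria exist for multiway cuts, Potts models and multicuts (Dahlhaus et al., 1994; Kovtun, 2003; Shekhovtsov, 2014; Lange et al., 2018). From this literature we borrow the uncrossing of cuts and the use of a relabeling that never raises the cost. Trimming a cluster by a cut computation appears in Lang and Rao (2004) and Saranurak and Wang (2019). Cores are also a standard tool for planted random graphs (Alon and Kahale, 1997). To our knowledge, no earlier result derives from the gap and the eigengap that most labels of the normalized cut optimum are persistent.

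## 4. The common core

### 4.1 Pointwise Stability

We consider two settings, each with a threshold $\varepsilon_0$.

- **(A)** Either $K=2$ or $1-\lambda_K\le\Delta/8$. Here $\displaystyle\varepsilon_0=\frac{\Delta^2}{1500\,\mu}$.
- **(B)** $K$ and the spectrum are arbitrary. Here $\displaystyle\varepsilon_0=\frac{\Delta^3}{3000\,\mu}\cdot\frac{p_{min}}{p_{max}}$.

When $1-\lambda_K\le\Delta/8$, the threshold in (A) exceeds $\Delta/1700$, whatever the number and sizes of the clusters.

**Theorem 2** *Let $gap(\mathcal C)\le\varepsilon_0$. There is a set $T\subset V$, computable from $\mathcal C$ and a rational $S$ in polynomial time, with the following two properties. First,*

$$\sum_k\frac{\mathit{Vol}(T\cap C_k)}{p_k}\le36\,\frac{gap(\mathcal C)}{\Delta}\ \ \text{in (A)},\qquad \mathit{Vol}\,T\le72\,\frac{gap(\mathcal C)}{\Delta^2}\,p_{max}\ \ \text{in (B)}.\tag{2}$$

*Second, let $\mathcal C'$ be any clustering with $gap(\mathcal C')\le\varepsilon_0$, and let $\mathcal C''$ agree with $\mathcal C'$ on $T$ and with $\mathcal C$ elsewhere. Then $\mathcal C''$ has $K$ nonempty clusters, and*

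$$\mathit{MNCut}(\mathcal C')-\mathit{MNCut}(\mathcal C'')\ \ge\ \frac\Delta5\sum_k\frac{\mathit{Vol}(Z_k\setminus T)}{p_k}.\tag{3}$$

The left side of (3) is at most $exc(\mathcal C')$, and each relabeled point lies in exactly two of the sets $Z_k$. This gives the following.

**Corollary 3** *Under the conditions of Theorem 2, every $\mathcal C'$ with $gap(\mathcal C')\le\varepsilon_0$ satisfies*

$$\mathit{Vol}\{i\notin T:\ \mathcal C'\text{ and }\mathcal C\text{ label }i\text{ differently}\}\le\frac52\,\frac{exc(\mathcal C')}{\Delta}\,p_{max}.$$

*In particular, every optimal clustering agrees with $\mathcal C$ at every point outside $T$.*

In setting (A), then, a volume of the order that earlier results allow for one pair of clusterings contains the disagreements of all optimal clusterings at once. In both settings the integrality gap affects only the size of $T$. Errors in the core vanish linearly with the excess.

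### 4.2 Sharpness

One might expect the order obtained in (A) to hold in general. It does not.

**Theorem 4** *There is an absolute constant $c>0$ for which the following instances exist, with $\Delta$ arbitrarily small. They have $K=3$, $\mu\le841\Delta$, a clustering $\mathcal C$ with $p_1=p_2=p_3$, and a number $\varepsilon>0$ with $gap(\mathcal C)\le\varepsilon\le\varepsilon_0$ in setting (B). Their disputed points have volume at least $c\,\varepsilon/\Delta^2$.*

So the power $\Delta^2$ in (2) is optimal, regardless of computation. Moreover, the condition $1-\lambda_K\le\Delta/8$ in (A) cannot be relaxed to $1-\lambda_K\le840\Delta$.

The next example shows that the hypothesis of (1) alone does not guarantee a small set $T$. It also shows that, for $K=2$, the threshold $\Delta^2/\mu$ has the right order.

**Proposition 5** *There are instances with $K=2$, $p_1=p_2$, $gap(\mathcal C)\le33\Delta^2/\mu$ and $gap(\mathcal C)/\Delta$ arbitrarily small, whose disputed points have volume at least $1/4$.*

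## 5. Computing the core

The set $T$ will minimize a cut minus a linear reward among sets of small volume. The volume constraint prevents a direct use of minimum cuts. We show that spectral information gives this problem an exact convex relaxation.

Fix $N\subseteq V$, a function $h$ on $N$, and numbers $a$ and $t>0$. Functions on $N$ are extended by zero. Put

$$Q(f)=E(f)-a\|f\|^2,\qquad\Psi(u)=Q(u)+\langle a-h,u\rangle,$$

so that $\Psi(1_A)=\partial A-\langle h,1_A\rangle$.

**Proposition 6** *Assume that*

1. *$Q(f)\ge0$ whenever $f$ is supported on a subset of $N$ of volume at most $t$;*
2. *$\Psi(u)>0$ whenever $u\in[0,1]^N$ and $\langle u,1\rangle=t$.*

*If $S$ and $h$ are rational and $a$ can be approximated in polynomial time, then a minimizer of $\Psi(1_A)$ over $A\subseteq N$ with $\mathit{Vol}\,A\le t$ can be found in polynomial time.*

**Proof** Let $\Psi^*$ be the minimum. Let $Y$ range over the symmetric $N\times N$ matrices with $0\le Y_{ij}\le Y_{ii}\le1$. For a function $\chi$ on $N$ define

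$$\Lambda_\chi(Y)=\sum_i\pi_i\big[1-h_i-(1-a)\chi_i^2\big]Y_{ii}-\sum_{i,j}S_{ij}(1-\chi_i\chi_j)Y_{ij},$$

and let $\Lambda^*=\min_Y\max_{\|\chi\|\le1}\Lambda_\chi(Y)$. We claim that $\Lambda^*=\Psi^*$. Expanding gives

$$\Lambda_\chi(1_A1_A^T)=\Psi(1_A)-Q(\chi1_A),\tag{4}$$

so assumption 1 yields $\Lambda^*\le\Psi^*$.

For $\chi,x\in[0,1]^N$, let $F_\chi(x)$ be the value of $\Lambda_\chi$ at $Y_{ij}=\min(x_i,x_j)$. This is the extension of (4) in the sense of Lovász (1983). It is convex in $x$, and it equals the average of (4) over the level sets $A=\{x>\theta\}$, $0<\theta<1$. Also $\Lambda_\chi(Y)\ge F_\chi(\operatorname{diag}Y)$ for every feasible $Y$.

Let $U=\{u\in[0,1]^N:\langle u,1\rangle\le t\}$. The correspondence $u\mapsto\operatorname{argmin}_UF_{\sqrt{1-u}}$ has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point $u$. Set $\chi=\sqrt{1-u}$. Since $1-\chi_i\chi_j\le\max(u_i,u_j)$,

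$$0=F_\chi(0)\ge F_\chi(u)\ge\sum_i\pi_i\big[(a-h_i)u_i+(1-a)u_i^2\big]-\sum_{i,j}S_{ij}u_iu_j=\Psi(u).$$

By assumption 2, the volume constraint is inactive at $u$. By convexity, $u$ minimizes $F_\chi$ on the whole cube, and then so do the indicators of its level sets. One of these sets is $A=\{u=1\}$, which may be empty. It has volume below $t$, and $\chi1_A=0$. Since $\|\chi\|\le1$,

$$\Lambda^*\ge\min_{[0,1]^N}F_\chi=\Psi(1_A)\ge\Psi^* .$$

The inner maximum in $\Lambda^*$ is an eigenvalue computation and is convex in $Y$. The ellipsoid method therefore gives polynomially many bits of $\Lambda^*$ in polynomial time (Grötschel et al., 1988). This determines $\Psi^*$, because the values $\Psi(1_A)$ have a common denominator of polynomial length.

Both assumptions pass to subsets of $N$. Visit the points of $N$ in turn, and delete a point whenever this leaves $\Psi^*$ unchanged. The final set contains a minimizer, and that minimizer can omit none of its points. So the final set is a minimizer. ■

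### 5.1 Computation

For $i\in C_l$ let $r_k(i)=P_{C_lC_k}-P_{\{i\}C_k}$. This residual compares the transitions of a point with those of its cluster.

> **Algorithm Core**
>
> 1. Set $a=\mu-\Delta/12$. Choose a rational $\sigma\in[\mu-0.51\Delta,\ \mu-0.5\Delta]$.
> 2. In (A), form the $K$ triples $(N,p,\rho)=(C_k,\,p_k,\,r_k)$. In (B), form the single triple $(V,\,p_{min},\,\max_k|r_k|)$.
> 3. For each triple, apply Proposition 6 with $h=\sigma+2\rho$ and $t=p\Delta/(32\mu)$.
> 4. Output the union $T$ of the minimizers.

Step 1 takes polynomial time, because distinct eigenvalues of a rational matrix differ within polynomially many bits. The assumptions of Proposition 6 are verified in the proof of Theorem 2.

Given $T$, an exactly optimal clustering can be found in time $3^{|T|}$ times a polynomial. The cost is a sum over clusters, so dynamic programming over subsets of $T$ can assign the points of $T$ one cluster at a time. For instance, with equal point volumes in setting (A), $|T|\le36q$ for $q=np_{max}\,gap(\mathcal C)/\Delta$. The time is then $2^{O(q)}$ times a polynomial, compared with $n^{O(q)}$ for searching the ball of Proposition 1.

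## 6. Discussion and conclusions

A sufficiently small gap determines the optimal label of almost every point, and the exceptions can be listed. The volume of the exceptions behaves differently from the distance between two optima. The distance is $O(gap/\Delta)$, while with three clusters the disputed volume can be larger by a factor of order $1/\Delta$.

The hypotheses of Theorem 2 can be more demanding than that of (1). Proposition 5 shows that some strengthening is unavoidable. We have not shown that the threshold in (B) is optimal, and we do not know whether its factor $p_{min}/p_{max}$ is needed. The numerical constants have not been optimized.

## Proof of Proposition 1 and Theorem 2

Let $\Pi$ be the orthogonal projection on the first $K$ eigenvectors of $L$. Let $X$ be the orthogonal projection on the functions that are constant on each $C_k$. Then $\mathit{MNCut}(\mathcal C)=\operatorname{tr}LX$ and $r_k=(I-X)L1_{C_k}$. Split $L-\mu_KI=L_+-L_-$ into its positive and negative parts, so that

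$$\Delta(I-\Pi)\preceq L_+\preceq(2-\mu_K)I,\qquad0\preceq L_-\preceq\mu_KI .$$

Since $\sum_{j\le K}\mu_j=K\mu_K-\operatorname{tr}L_-$, the gap is a sum of two nonnegative terms:

$$gap(\mathcal C)=\operatorname{tr}L_+X+\operatorname{tr}L_-(I-X).\tag{5}$$

Part (a) of the first lemma is Lemma 6 of Meilă and Shortreed (2006).

**Lemma 7** *For every clustering $\mathcal C$:*

*(a) $\|\Pi(I-X)\|_F^2=\frac12\|X-\Pi\|_F^2\le gap(\mathcal C)/\Delta$.*

*(b) If $Xf=f$, then $E(f)\le(\mu_K+gap(\mathcal C))\|f\|^2$.*

*(c) $\sum_k\|r_k\|^2/p_k\le2\,gap(\mathcal C)$.*

**Proof** Both expressions in (a) equal $\operatorname{tr}(I-\Pi)X$, which is at most $\operatorname{tr}L_+X/\Delta$.

For (b), the $j$-th eigenvalue of $E$ on the range of $X$ is at least $\mu_j$, by interlacing. The $K$ differences sum to the gap, so the last one is at most the gap.

For (c), the sum equals $\|(I-X)(L_+-L_-)X\|_F^2$. Its square root is at most

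$$\sqrt{(2-\mu_K)\operatorname{tr}L_+X}+\sqrt{\mu_K\operatorname{tr}L_-(I-X)}.$$

Now apply Cauchy–Schwarz and (5). ■

**Proof of Proposition 1** By Lemma 7(a) and the triangle inequality, $\frac12\|X-X'\|_F^2\le4\varepsilon/\Delta$. With $m_{kl}=\mathit{Vol}(C_k\cap C'_l)$,

$$\tfrac12\|X-X'\|_F^2=\sum_k\frac1{p_k}\sum_l\frac{m_{kl}(p'_l-m_{kl})}{p'_l}\ge\frac12\sum_k\frac1{p_k}\sum_l\min(m_{kl},\,p'_l-m_{kl}).$$

Let $A_k$ be the union of the clusters $C'_l$ with $m_{kl}>p'_l/2$. The last inner sum is the volume of the symmetric difference of $C_k$ and $A_k$. As $8\varepsilon/\Delta<1$, no $A_k$ is empty. The $A_k$ are disjoint, so each is a single cluster, which we call $C'_k$. Finally, $d(\mathcal C,\mathcal C')\le\frac12\sum_k\mathit{Vol}\,Z_k$. ■

From now on $\mathcal C$ and $\mathcal C'$ are as in Theorem 2, and $s=8\varepsilon_0/\Delta$. In both settings,

$$\frac{\varepsilon_0\mu}{\Delta}\le\frac{\Delta}{1500},\qquad s\le\frac8{1500},\qquad \mathit{Vol}\,Z_k\le sp_k.\tag{6}$$

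The proof has three stages. We compare the ratios $\phi_k$ and $\phi'_k$, bound the size of $T$, and estimate how the passage from $\mathcal C'$ to $\mathcal C''$ changes each cut.

**Lemma 8** $|\phi'_k-\phi_k|\le4s\mu$ *for every $k$.*

**Proof** Write $|f|_-=\langle f,L_-f\rangle^{1/2}$, and put $\alpha=|1_{C_k}|_-/\sqrt{p_k}$ and $\alpha'=|1_{C'_k}|_-/\sqrt{p'_k}$. Both are at most $\sqrt\mu$. By (5), both $\phi_k-\mu_K+\alpha^2$ and $\phi'_k-\mu_K+\alpha'^2$ lie in $[0,\varepsilon_0]$. Also $\varepsilon_0\le s\mu/8$.

Let $z=1_{C'_k}-1_{C_k}$, so that $\|z\|^2\le sp_k$. Since $Z_k\cap C_l\subseteq Z_l$,

$$\|Xz\|^2=\sum_l\frac{\mathit{Vol}(Z_k\cap C_l)^2}{p_l}\le s\,\mathit{Vol}\,Z_k\le s^2p_k .$$

By (5), $|(I-X)z|_-\le\sqrt{\varepsilon_0}\,\|z\|$. Therefore

$$|z|_-\le\sqrt\mu\,\|Xz\|+\sqrt{\varepsilon_0}\,\|z\|\le1.36\,s\sqrt{\mu p_k}.$$

Together with $|\sqrt{p'_k/p_k}-1|\le0.51s$, this gives $|\alpha-\alpha'|\le1.87s\sqrt\mu$. Hence $|\phi'_k-\phi_k|\le3.74s\mu+s\mu/8\le4s\mu$. ■

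**Lemma 9** *Each triple in Algorithm Core satisfies assumption 1 of Proposition 6. There are numbers $\varepsilon_k\ge0$ with $\sum_k\varepsilon_k\le gap(\mathcal C)$ such that the following holds. If $u\in[0,1]^N$, $m=\langle u,1\rangle\le t$ and $\Psi(u)\le0$, then*

$$m\le36\,\varepsilon_kp_k/\Delta\ \ \text{in (A) with }N=C_k,\qquad m\le72\,gap(\mathcal C)\,p_{max}/\Delta^2\ \ \text{in (B)}.$$

**Proof** Let $f$ be supported on $N$. Then $\|Xf\|^2\le\|f\|_1^2/p$. By Lemma 7(a), $\|\Pi f\|^2\le2\|Xf\|^2+2(\varepsilon_0/\Delta)\|f\|^2$. Insert these bounds in $E(f)\ge\mu(\|f\|^2-\|\Pi f\|^2)$, and use $2\mu\varepsilon_0/\Delta\le\Delta/48$. The result is

$$Q(f)\ge\frac\Delta{16}\Big(\|f\|^2-\frac{\|f\|_1^2}{t}\Big).$$

Assumption 1 follows by Cauchy–Schwarz. It also follows that $D=Q(u)+\Delta m/16$ is nonnegative. Put $W=D+\Delta m$. Since $a-\sigma-\Delta/16\ge\Delta/3$,

$$0\ge\Psi(u)\ge W/3-2\langle\rho,u\rangle.\tag{7}$$

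In (B), we have $\langle\rho,u\rangle\le\|\rho\|\sqrt m$, and Lemma 7(c) gives $\|\rho\|^2\le2\,gap(\mathcal C)\,p_{max}$. With $W\ge\Delta m$, (7) proves the claim.

In (A), we construct a positive semidefinite form $H$ on the functions supported on $C_k$ such that

$$H(1_{C_k})=\varepsilon_kp_k,\qquad\langle r_k,u\rangle\le H(1_{C_k},u),\qquad H(u)\le E(u)-\mu_K\|u\|^2+\frac{\Delta m}8.\tag{8}$$

Note that $\langle r_k,u\rangle=\langle L1_{C_k},u\rangle-\phi_km$.

- Suppose $\mu_K\le\Delta/8$. Let $\omega_k\in[0,\phi_k]$ be the least Rayleigh quotient of a function supported on $C_k$. Take $H(f)=E(f)-\omega_k\|f\|^2$ and $\varepsilon_k=\phi_k-\omega_k$. Then (8) holds, and Ky Fan's inequality gives $\sum_k\varepsilon_k\le gap(\mathcal C)$.
- Suppose $K=2$. Take $H(f)=E(f)-\mu_2(\|f\|^2-\langle f,1\rangle^2)$ and $\varepsilon_k=(1-p_k)\,gap(\mathcal C)$. Then (8) follows from $\phi_k=(1-p_k)\mathit{MNCut}(\mathcal C)\ge(1-p_k)\mu_2$ and $\mu_2m\le\Delta/32$.

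Since $\|u\|^2\le m$, the last part of (8) gives

$$H(u)\le D+\Big(\frac{11}{12}-\frac1{16}+\frac18\Big)\Delta m\le W.$$

Cauchy–Schwarz for $H$ now gives $\langle r_k,u\rangle\le\sqrt{\varepsilon_kp_kW}$. By (7), $\Delta m\le W\le36\varepsilon_kp_k$. ■

The choice of $\varepsilon_0$, together with $\Delta\le2$, ensures that

$$\frac{36\varepsilon_0p_k}{\Delta}+sp_k<t\ \ \text{in (A)},\qquad\frac{72\varepsilon_0p_{max}}{\Delta^2}+sp_{max}<t\ \ \text{in (B)}.\tag{9}$$

So Lemma 9 also verifies assumption 2, and the algorithm runs in polynomial time. Each minimizer $A$ has $\Psi(1_A)\le\Psi(0)=0$, so Lemma 9 proves (2).

Let $R_k=C_k\setminus T$ and $b_{kk}=\phi_k$. For $l\ne k$, let $b_{kl}=\phi_k$ in (A) and $b_{kl}=P_{C_kC_l}$ in (B). The two definitions agree when $K=2$.

**Lemma 10** *For every $l$,* $\ \partial C'_l-\partial C''_l\ge\sum_k(\sigma-2b_{kl})\,\mathit{Vol}(Z_l\cap R_k)$.

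**Proof** In (A), for $A\subseteq C_k$ we have

$$\Psi(1_A)=\partial(C_k\setminus A)-\partial C_k-(\sigma-2\phi_k)\mathit{Vol}\,A .$$

Let $B=Z_l\cap R_k$, a subset of $Z_k$. By (9), the set $(T\cap C_k)\cup B$ has volume at most $t$. Comparing it with the minimizer $T\cap C_k$ gives

$$\mathit{Cut}(B,R_k\setminus B)-\mathit{Cut}(B,V\setminus R_k)\ge(\sigma-2\phi_k)\mathit{Vol}\,B.\tag{10}$$

We pass from $C'_l$ to $C''_l$ by reversing the membership of these sets $B$, for $k=1,\dots,K$ in turn. In step $k$, all edges from $B$ to $R_k\setminus B$ leave the cut, and only edges from $B$ to $V\setminus R_k$ can enter it. Summing (10) over $k$ proves the claim.

In (B), let $z=1_{C'_l}-1_{C_l}$, so that $z1_T=1_{C''_l}-1_{C_l}$. Then

$$\partial C'_l-\partial C''_l=2\langle L1_{C_l},z1_{V\setminus T}\rangle+E(z)-E(z1_T).$$

The function $L1_{C_l}-r_l$ equals $\phi_l$ on $C_l$ and $-P_{C_kC_l}$ on every other $C_k$. So the first term is at least

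$$-2\sum_kb_{kl}\mathit{Vol}(Z_l\cap R_k)-2\langle\rho,1_{Z_l\setminus T}\rangle .$$

Next, $E(z)=\partial Z_l+4\,\mathit{Cut}(\{z=1\},\{z=-1\})$. The same identity holds for $z1_T$, with $Z_l\cap T$ in place of $Z_l$ and a cut term that is no larger. Hence

$$E(z)-E(z1_T)\ge\partial Z_l-\partial(Z_l\cap T)\ge\partial(Z_l\cup T)-\partial T\ge\langle\sigma+2\rho,1_{Z_l\setminus T}\rangle .$$

The middle step is the submodularity of cuts. The last step uses the minimality of $T$, which applies by (9). Adding the two estimates proves the claim. ■

**Proof of (3)** The set $C''_l$ differs from $C_l$ only inside $Z_l$. Thus $|p''_l/p_l-1|\le s$, and $C''_l$ is nonempty. We use the identity

$$\phi'_l-\phi''_l=\frac{\partial C'_l-\partial C''_l-\phi'_l\,(p'_l-p''_l)}{p''_l}.$$

For $k\ne l$ let $v_{kl}=\mathit{Vol}(R_k\cap C'_l)$. Summing the identity over $l$ and applying Lemma 10 gives

$$\mathit{MNCut}(\mathcal C')-\mathit{MNCut}(\mathcal C'')\ge\sum_{k\ne l}v_{kl}\Big[\frac{\sigma-2\phi_k+\phi'_k}{p''_k}+\frac{\sigma-2b_{kl}-\phi'_l}{p''_l}\Big].$$

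By Lemma 7(b), $0\le b_{kl}\le\phi_k\le\mu_K+\varepsilon_0\le\sigma$. So $|\sigma-\phi_k|$ and $|\sigma-2b_{kl}-\phi_l|$ are at most $2\mu$. By Lemma 8, and since $(4s\mu+2s\mu)/(1-s)\le7s\mu$, the bracket is at least

$$(\sigma-7s\mu)\Big(\frac1{p_k}+\frac1{p_l}\Big)-\Big(\frac{\phi_k}{p_k}+\frac{\phi_l+2b_{kl}}{p_l}\Big).$$

In (B), or if $K=2$, the subtracted term equals $E(1_{C_k}/p_k-1_{C_l}/p_l)$. By Lemma 7(b) it is at most $(\mu_K+\varepsilon_0)(1/p_k+1/p_l)$. In the remaining case it is at most $3(\mu_K+\varepsilon_0)(1/p_k+1/p_l)$, and $3\mu_K\le\mu_K+\Delta/4$.

In every case, the bracket divided by $1/p_k+1/p_l$ is at least

$$0.49\Delta-0.25\Delta-3\varepsilon_0-7s\mu\ \ge\ 0.24\Delta-\tfrac{59}{1500}\Delta\ \ge\ \Delta/5,$$

where we used (6). Finally, $\sum_{k\ne l}v_{kl}(1/p_k+1/p_l)=\sum_k\mathit{Vol}(Z_k\setminus T)/p_k$. This completes the proof of Theorem 2. ■

## Proof of Theorem 4

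We attach many light chains to three heavy points. The chains widen geometrically. Each optimal clustering relabels only one chain to its end, but by symmetry this can be any chain. Symbols introduced in this section are local to it.

Fix $0<\eta\le10^{-3}$. Put $w_j=(1+\eta)^j$, and choose $\ell$ with $w_\ell\ge1/\eta$. Let

$$\beta=\frac{4-98\eta}{2-\eta}\in(2-49\eta,\,2).$$

The heavy points are $z_0,z_+,z_-$. For each $x=(x_0,\dots,x_{\ell-1})\in\mathbb Z_3^\ell$ there is a chain, with points $a_j(x)$ for $0\le j\le\ell$ and $b_j^+(x),b_j^-(x)$ for $0\le j<\ell$. The index $j$ is the *level* of a point. Let $G$ be the set of all chain points, and let $e_j$ be the $j$-th unit vector. The similarities are the following weights multiplied by a small $\tau>0$.

| Edge | Weight |
|---|---|
| chain edges: $b_j^\pm(x)$ to each of $a_j(x)$, $a_{j+1}(x)$ | $w_j$ |
| $b$-links: $b_j^+(x)$ to $b_j^-(x+e_j)$ | $25\eta w_j$ |
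| $a$-links: $a_j(x)$ to $a_j(x+e_j)$, for $j<\ell$ | $5\eta w_j$ |
| every point of level $j$ to $z_0$ | $71\eta w_j$ |
| $a_j(x)$ to each of $z_+,z_-$ | $70\eta w_j$ |
| $b_j^+(x)$ to $z_+$, and $b_j^-(x)$ to $z_-$ | $140\eta w_j$ |
| additionally, $a_0(x)$ to each of $z_+,z_-$ | $2$ |
| additionally, $a_\ell(x)$ to $z_0$ | $(\beta-\eta)w_\ell$ |

Self-similarities bring the volume of each point of level $j$ up to $10\tau w_j$. The clusters of $\mathcal C$ are $C_0=G\cup\{z_0\}$, $C_+=\{z_+\}$ and $C_-=\{z_-\}$. We choose the similarities among the heavy points, including their self-similarities, so that each cluster has volume $1/3$ and each pair of clusters has cut $7\eta/3$. This is possible for small $\tau$.

Put $v=\tau3^\ell w_\ell/\eta$. The points $a_j(x)$ with $j\ge1$ have total volume at least $v$.

**Lemma 11** *For small $\tau$ we have $\mu_3\le21\eta$, $\ \eta/40\le\Delta=O(\eta)$, and $gap(\mathcal C)\le c_1\eta^2v$. The constants are absolute.*

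**Proof** On the range of $X$, the form $E$ has eigenvalues $0,21\eta,21\eta$. So $\mu_3\le21\eta$. Let $Q(f)=E(f)-21\eta\|f\|^2$. For $f$ supported on $G$, the edges to the heavy points and the chain edges give

$$Q(f)\ge\frac\eta{10}\|f\|^2+\tau\sum_x\Big[4f(a_0)^2+\sum_{j<\ell}w_j\big(f(b_j^+)-f(b_j^-)\big)^2\Big].$$

From the table,

$$\langle r_\pm,f\rangle=-\tau\sum_x\Big[2f(a_0)\pm70\eta\sum_{j<\ell}w_j\big(f(b_j^+)-f(b_j^-)\big)\Big],\qquad r_0=-r_+-r_- .$$

Since $\sum_{j<\ell}w_j\le w_\ell/\eta$, Cauchy–Schwarz gives

$$\langle r_\pm,f\rangle^2\le\tau3^\ell(1+4900\eta w_\ell)\,Q(f)\le4901\,\eta^2v\,Q(f).$$

Every function on $V$ can be written as $y+f^\perp$, where $y=\sum_ky_k1_{C_k}$ and $f^\perp=(I-X)f$ for some $f$ supported on $G$. As $Xf=3\langle f,1\rangle1_{C_0}$, we have

$$|Q(f^\perp)-Q(f)|=O(\|f\|_1^2)=O(\mathit{Vol}\,G)\,\|f\|^2 .$$

So $Q(f^\perp)\ge Q(f)/2$ for small $\tau$. The cross term is $2Q(y,f^\perp)=2\sum_ky_k\langle r_k,f\rangle$. It is at least $-Q(f)/4-c_2\eta^2v\|y\|^2$ for an absolute constant $c_2$. Hence

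$$Q(y+f^\perp)\ge Q(y)-c_2\eta^2v\|y\|^2+\frac\eta{40}\|f^\perp\|^2 .$$

By the min-max principle, $gap(\mathcal C)\le3c_2\eta^2v$ and $\mu_4\ge21\eta+\eta/40$.

Finally, each of the disjoint sets $\{z_0\},\{z_+\},\{z_-\},G$ has $\partial A/\mathit{Vol}\,A=O(\eta)$. Ky Fan's inequality gives $\mu_4=O(\eta)$. ■

**Lemma 12** *For small $\tau$, every $a_j(x)$ with $j\ge1$ is disputed.*

**Proof** By Lemma 11 and Proposition 1, an optimal clustering leaves the heavy points with their labels $0,+,-$. Any clustering with this property has $p'_k=1/3+O(\tau)$ and $\partial C'_k=14\eta/3+O(\tau)$, for fixed $\eta$ and $\ell$. Since $\sum_kp'_k=1$, its cost is $3\sum_k\partial C'_k+O(\tau^2)$. The total cuts of two such clusterings differ by a fixed multiple of $\tau$. So for small $\tau$, an optimal clustering minimizes the total weight of cut edges. We now describe these minimizers.

Call a point *on* if its label is $+$ or $-$. Let $[i]=1$ if $i$ is on, and $[i]=0$ otherwise. A *cell* of level $j<\ell$ consists of three chains whose indices differ only in $x_j$. It owns their chain edges and links of level $j$. It also owns the edges from their points $a_j,b_j^\pm$ to the heavy points, except the additional ones.

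Define the *score* of a cell in two steps. Take the weight of its cut edges minus that weight under $\mathcal C$, and divide by $w_j$. Then add $(1+\eta)\beta[a_{j+1}]-\beta[a_j]$ for each of its three chains. By telescoping, the total cut weight minus that of $\mathcal C$ equals

$$\sum_{\text{cells}}w_j\cdot\text{score}-(2-\beta)\sum_x[a_0(x)].\tag{11}$$

We claim that every score is nonnegative. For each chain of a cell, consider the integer

$$I=\#\{\text{cut chain edges}\}+2[a_{j+1}]-2[a_j]\ge0 .$$

Apart from the links, the chain contributes at least $I-200\eta$. So the score is positive unless $I=0$ for all three chains. When $I=0$, the chain is in one of three states.

- It is *absent*: its four points $a_j,b_j^\pm,a_{j+1}$ are off. It contributes $0$.
- It *passes*: its four points are on, with the same sign. It contributes $g=3\eta+\eta\beta\in(0,5\eta)$.
- It *stops*: $a_j$ is on, $a_{j+1}$ is off, and each of $b_j^\pm$ is off or has the sign of $a_j$.

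A stop with sign $+$ is *proper* if $b_j^+$ is on and $b_j^-$ is off, and symmetrically for sign $-$. A proper stop contributes $-\gamma$, where $\gamma=\beta-2+68\eta$. The choice of $\beta$ gives

$$2\gamma=35\eta+g<40\eta .$$

Any other stop contributes at least $69\eta-\gamma$. This makes the score positive, because $69\eta>3\gamma$. So assume all stops are proper, and add the links.

1. *No stop.* The score is nonnegative. It is zero exactly when all three chains are absent.
2. *One stop.* An odd number of $b$-points are on, so a $b$-link is cut. It costs $25\eta>\gamma$.
3. *Three stops.* With equal signs, three $b$-links are cut. Otherwise at least two $b$-links and two $a$-links are cut. The links cost at least $60\eta>3\gamma$.
4. *Two stops, one chain absent.* With equal signs, two $b$-links are cut. Otherwise at least one $b$-link and three $a$-links are cut. The links cost at least $40\eta>2\gamma$.
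5. *Two stops, and the chain with $x_j=q$ passes.* Suppose chain $q-1$ has sign $+$ and chain $q+1$ has sign $-$. Then exactly one $b$-link and two $a$-links are cut, whichever sign the passing chain has. The score is $35\eta+g-2\gamma=0$. For any other signs, at least two $b$-links are cut, and the score is positive.

This proves the claim. Moreover, a cell has score zero only if all three chains are absent, or if it has the zero pattern of case 5.

All scores can vanish while every $a_0(x)$ is on. Fix $q\in\mathbb Z_3^\ell$, and let chain $q$ pass every level. Let each other chain $x$ stop properly at the first level $j$ with $x_j\ne q_j$. Give it sign $+$ if $x_j=q_j-1$, and sign $-$ otherwise. Every cell then has score zero.

Since $\beta<2$, it follows from (11) that every minimizer has all $a_0(x)$ on and all scores zero. The number of points $a_j(x)$ that are on is therefore divided by three at each level, and equals $3^{\ell-j}$. So for $1\le j\le\ell$, some of these points are on and some are off. The translations of $\mathbb Z_3^\ell$ preserve $S$ and $\mathcal C$, and they permute the chains transitively. Hence each such point is on in one optimal clustering and off in another. ■

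Take $\varepsilon=c_1\eta^2v$, which is below $\varepsilon_0$ for small $\tau$. The disputed volume is at least $v\ge\varepsilon/(1600\,c_1\Delta^2)$. Also $\mu=\mu_3+\Delta\le841\Delta$. Letting $\eta\to0$ proves the theorem. ■

## Proof of Proposition 5

Let $n$ be a large multiple of 4. Take $v,u\in\{\pm1\}^n$ such that each of the four sign patterns $(v_i,u_i)$ occurs on a block of $n/4$ points. Set

$$w=u+\frac2nv,\qquad M=\frac{vv^T}n-2ww^T,\qquad S=\frac1{n^2}\Big(\mathbf 1\mathbf 1^T+\frac M4\Big).$$

Then $S\ge0$ and $\pi_i=1/n$. The clustering with sign vector $x$ has cost $1-R(x)/(4n)$, where

$$R(x)=\frac{x^TMx}{n-(\mathbf 1^Tx)^2/n}.$$

Let $\mathcal C$ be given by $v$. Then $R(v)=1-8/n$. Flipping one coordinate with $u_i=v_i$ gives $w^Tx=-4/n$ and $R(x)\ge1-4/n$. So $\mathcal C$ is not optimal.

The matrix $M$ has rank two and exactly one positive eigenvalue, which lies in $[1-4/n,\,1]$. Therefore

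$$\mu=1,\qquad\Delta\ge\frac{1-4/n}{4n},\qquad gap(\mathcal C)\le\frac2{n^2}.$$

For large $n$ this gives $gap(\mathcal C)\le33\Delta^2/\mu$ and $gap(\mathcal C)/\Delta=O(1/n)$.

By Proposition 1, an optimal clustering moves $O(1)$ points, and it moves at least one. Some block thus contains both a moved and an unmoved point. Permutations within a block preserve $S$ and $\mathcal C$, so every point of that block is disputed. ■
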